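# Short and Narrow Reductions of Polynomial Programs to Bilinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hansen and Jaumard asked how a polynomial program can be reduced to a bilinear one with few additional variables, or with few complicating variables. Both questions are studied for individual programs of fixed degree, over all exact reformulations which keep the original variables and in which arbitrary right-hand sides enter linearly. The least number of additional variables is shown to lie between constant multiples of $\sigma$ and $\sigma^{D-2}$. Here $D\ge3$ bounds the degree of the Lagrangian, and $\sigma$ is a sum of two ranks, read from second and third derivatives. The bounds involve neither the number of variables nor that of constraints, and both exponents are best possible. For rational data, a randomized polynomial-time algorithm finds a reduction whose number of additional variables is polynomial in the optimum, provided the original variables have been assigned to the two blocks or the target is a quadratic program. The least number of complicating variables is approximated within a constant factor, also in randomized polynomial time.

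**Key words.** Polynomial program, bilinear program, reduction, slice rank, global optimization.

## 1. Introduction

We consider the *polynomial program*

$$
\text{Problem }(P)\quad\begin{cases}\min f_0(x)\\ \text{subject to:}\\ f_j(x)\le b_j\qquad j=1,2,\dots,m\\ x\in X,\end{cases}
$$

where the $f_j$ are real polynomials in $n$ variables and $X$ is a polyhedron with non-empty interior. An equation counts as two inequalities. Such programs are often solved after conversion to the form

$$
\text{Problem }(B)\quad\begin{cases}\min b_0\\ \text{subject to:}\\ g(x,y)\le Cb\\ x\in X,\quad y\in\mathbb R^s,\end{cases}
$$

where $b=(b_0,\dots,b_m)$, $C$ is a constant matrix and $g$ is a finite vector of polynomials of degree at most 2. Put $f=(f_0,\dots,f_m)$. We call $(B)$ a *quadratic reduction* of $(P)$, with $s$ *additional* variables, if for all $x\in X$ and all $b$

$$
f(x)\le b\iff g(x,y)\le Cb\ \text{ for some } y. \tag{1}
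$$

The reduction is *bilinear* if the variables $(x,y)$ are split into two blocks and every product has one factor in each. Fixing either block leaves a linear program, so the variables of the smaller one are *complicating* in the sense of Geoffrion [11]. There is no limit on the number of constraints of $(B)$, and no constraint qualification is assumed.

Hansen and Jaumard [15] call a reduction *short* if it has the fewest additional variables and *narrow* if it has the fewest complicating ones. For quadratic programs reduced by duplication of variables, they obtain these two numbers from a maximum bipartite subgraph and a maximum stable set of the co-occurrence graph. They leave aside reductions that exploit the values of the coefficients, and they pose the case of higher degree as an open problem.

Later work treats particular schemes. Brimberg, Hansen and Mladenović [6] add elimination of variables. Substitution of monomials is studied by Dalkiran and Ghalami [9] and by González-Rodríguez and Naoum-Sawaya [12], and is optimized for multilinear programs by Raghunathan *et al.* [21]. Anthony *et al.* [1] give worst-case bounds for unconstrained binary problems. We know of no result that bounds, from both sides, what arbitrary reductions can achieve for a given continuous program.

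This paper gives such bounds, together with algorithms. Section 2 treats short reductions and contains the main result. Its key step is that a polynomial whose third derivative has small slice rank is the envelope of its own quadratic Taylor polynomials along a generic subspace of small dimension. Section 3 treats narrow reductions. Integer variables and a polynomially solvable class of programs are discussed in Section 4.

Several ideas are borrowed. The corresponding envelope property for Hessians of small rank is classical; see Hartman and Nirenberg [17]. Decompositions of forms into few products are related to singular loci by Schmidt [22], Cohen and Moshkovitz [8] and Baily and Lampert [2], and the device of differentiating a local decomposition comes from [8]. Green and Tao [13] and Bik, Draisma and Eggermont [4] express polynomials through their derivatives. Haramaty and Shpilka [16] and Moshkovitz and Woodruff [20] obtain polynomial bounds for related decompositions. We also use deflation of singular roots (Leykin, Verschelde and Zhao [18]) and adjoint differentiation (Baur and Strassen [3]). Our lower bounds follow the use of ranks of derivatives by Mignon and Ressayre [19] and Yabe [23], with a perturbation argument in the spirit of Bürgisser [7].

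Condition (1) excludes reformulations tailored to one value of $b_1,\dots,b_m$. Some such condition is needed, since an infeasible program has a trivial reformulation. It is no restriction when $m=0$, that is, when a polynomial is minimized over $X$.

## 2. Short Reductions

Let $s_Q$ and $s_B$ be the least numbers of additional variables in a quadratic and in a bilinear reduction of $(P)$. Write

$$
L(x,u)=f_0(x)+\sum_{j=1}^m u_jf_j(x),\qquad H(x,u)=\nabla^2_{xx}L(x,u),
$$

and put $z=(x,u)$ and $N=n+m$. Fix $D\ge3$ with $\deg L\le D$. Constants implied by $O(\cdot)$ depend on $D$ only. Let $f_j^*$ be $f_j$ without its terms of degree at most 2, and let

$$F(z)=f_0^*(x)+\sum_{j=1}^m u_jf_j^*(x).$$

The *slice rank* of a cubic form is the least $k$ for which it equals $\sum_{i=1}^k\ell_iq_i$, with complex linear forms $\ell_i$ and quadratic forms $q_i$. Equivalently, it is the least codimension of a complex subspace on which the form vanishes. It is subadditive. Since Grassmannians are projective, the forms of slice rank at most $k$ constitute an algebraic set.

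Let $\rho$ be the largest slice rank of the cubic form $w\mapsto\nabla^3F(z)[w,w,w]$ for $z\in\mathbb C^N$. For a partition $\pi$ of $x$ into $(x',x'')$, let $\beta_\pi$ be the largest value of

$$\operatorname{rank}H_{x'x'}(z)+\operatorname{rank}H_{x''x''}(z).$$

Both maxima are attained at almost every real point. Put $\beta=\min_\pi\beta_\pi$.

**THEOREM 1.** *There is a constant $\gamma_D$ such that every program $(P)$ with $\deg L\le D$ satisfies*

$$
\frac{\rho}{6}\le s_Q\le\gamma_D\,\rho^{D-2},\qquad 
\frac{\rho+\beta}{12}\le s_B\le\gamma_D\,(\rho+\beta)^{D-2}.
$$

*For bilinear reductions whose blocks induce a given partition $\pi$ of $x$, the second pair of bounds holds with $\beta_\pi$ in place of $\beta$.*

Example 2 shows that neither exponent can be improved.

The proof takes five lemmas. We use freely that semialgebraic choices exist and are analytic outside a proper algebraic subset [5]. We also use that a dominant projection of a complex algebraic set has a holomorphic section near a generic point. *Generic* means outside a proper algebraic subset. The first lemma is classical; see [17] and Flanders [10].

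**LEMMA 1.** (a) *Let the Hessian of a real or complex analytic function have constant rank near $v$, with kernel $W$ at $v$. At all points of $v+W$ near $v$, the gradient is the same and the Hessian has kernel $W$.*

(b) *If $A,B$ are symmetric and $\operatorname{rank}(A+\eta B)\le\operatorname{rank}A$ for all small $\eta$, then $w^TBw=0$ for $w\in\ker A$.*

*Proof.* (a) Locally, the image of the gradient map and its fibres are manifolds. The tangent space of a fibre is the kernel of the Hessian. By symmetry, this is the annihilator of the tangent space of the image, so it is constant along the fibre.

(b) Write $A=\operatorname{diag}(A_1,0)$ with $A_1$ nonsingular. The Schur complement $\eta B_{22}+O(\eta^2)$ must vanish, so $B_{22}=0$. ∎

Fix $\pi$. Let $\mathcal Q$ be the space of complex polynomials in $z$ of degree at most 2 that contain no product $x'_ix'_j$ or $x''_ix''_j$. For a polynomial $R$, let $T_\zeta R\in\mathcal Q$ be its second-order Taylor polynomial at $\zeta$, formed with the $x'x'$ and $x''x''$ blocks of the Hessian replaced by zero. Thus $T_\zeta$ is linear and is the identity on $\mathcal Q$. For quadratic reductions, read the whole section with no product excluded, no block replaced, and $\beta_\pi=0$.

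Given $\zeta_0,\dots,\zeta_K\in\mathbb C^N$, put

$$\Theta(a;z)=(T_{\zeta_0+a_1\zeta_1+\dots+a_K\zeta_K}F)(z),\qquad a\in\mathbb C^K .$$

**LEMMA 2.** *If $K\ge D^3\rho+2\beta_\pi$ and the $\zeta_i$ are generic, there is a holomorphic map $\alpha$ on a non-empty open subset of $\mathbb C^N$ with*

$$\Theta(\alpha(z);z)=F(z),\qquad\nabla_a\Theta(\alpha(z);z)=0. \tag{2}$$

*Proof.* Fix a generic $z$, and let $F_j(w)$ be the part of degree $j$ of $F(z+w)$. For $\zeta$ near $z$ we can write

$$\nabla^3F(\zeta)[w,w,w]=\sum_{i=1}^\rho\ell_i(\zeta;w)\,q_i(\zeta;w)$$

with coefficients holomorphic in $\zeta$. Taking $\zeta=z+w$ gives

$$
\sum_{j=3}^D j(j-1)(j-2)F_j(w)=\sum_{i=1}^\rho\ell_i(z+w;w)\,q_i(z+w;w). \tag{3}
$$

Each factor on the right vanishes at $w=0$. Write $w=w'+w''+w'''$ according to the groups $x',x'',u$. Split each factor into parts homogeneous in all three groups, and keep those of total degree less than $D$. This yields at most $2\rho\binom{D+2}{3}\le D^3\rho$ forms.

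The Hessian of $F$ in $x$ is $H(x,u)-H(0,u)$. Its two diagonal blocks are therefore quadratic forms in at most $2\beta_\pi$ linear forms altogether, each involving one group only. Add these to the list, and let $I$ be the ideal generated. By (3), the remainder $R=F-T_zF$ satisfies $R(z+w)\in I^2$.

The zero set $Z$ of $I$ contains $0$ and has codimension at most $K$. Let $w\in Z$. Then $Z$ contains the span of $w',w'',w'''$. Hence $R$ and $\nabla R$ vanish on the affine space $\Pi=z+\operatorname{span}(w',w'',w''')$.

For all $\zeta$ we have $(T_\zeta F)(z)=F(z)+(T_\zeta R)(z)$. At $\zeta=z+w$, the last term and its first derivatives in $\zeta$ are linear combinations of $R$, of its first partial derivatives, and of derivatives of these along $w',w'',w'''$. All are zero, because $\zeta\in\Pi$. So every point of $z+Z$ is a critical point of $\zeta\mapsto(T_\zeta F)(z)$, with value $F(z)$.

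For generic $\zeta_i$, the affine space $\zeta_0+\operatorname{span}(\zeta_1,\dots,\zeta_K)$ meets $z+Z$. The tuples $(z,\zeta_0,\dots,\zeta_K)$ for which the equations (2) have a solution thus form a dense constructible set. For generic $\zeta_i$ there is consequently a solution for generic $z$, and a local holomorphic section gives $\alpha$. ∎

The critical point in (2) may be very degenerate. We next extract an explicit formula from it nevertheless.

A *chain* at $z_0$ is a sequence of forms $y_1,\dots,y_S$ in $w=z-z_0$ with the following properties:

(i) their degrees lie between 1 and $D$, and at most one has degree $D$;

(ii) they include the non-constant homogeneous parts of $F(z_0+w)$;

(iii) $y_i=Y_i(y_1,\dots,y_{i-1};w)$, where $Y_i$ is a sum of terms $\mu q$ of the same degree as $y_i$, each $\mu$ being a monomial in earlier members and each $q\in\mathcal Q$ a form in $w$, possibly constant.

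**LEMMA 3.** *Assume (2), with $K\ge1$. Let $\mathcal V\subseteq\mathcal Q$ be spanned by $1$ and the polynomials $\Theta(a;\cdot)$. For every $z_0$ in a non-empty open set, there is a chain at $z_0$ of length $O(K)$ in which every $q$ is a homogeneous part, in $w$, of a member of $\mathcal V$.*

*Proof.* Let $a\in\mathbb C^p$ with $p\le K$. Consider square systems $\Gamma(a,\tau;z)=0$ in unknowns $\tau$, holomorphic in $(a,\tau)$, whose components belong to $\mathcal V$ as functions of $z$. We say that $\varphi(a,z)$ has *width* $S$ if it is a component $e^T\tau$ of a holomorphic solution of such a system, with at most $S$ unknowns and with $\Gamma_\tau$ nonsingular. Three operations extend a system to another of the same kind.

1. Adding $\Gamma_\tau\dot\tau+\Gamma_av=0$ gives the derivative $\partial_v\varphi=e^T\dot\tau$ along a fixed $v\in\mathbb C^p$. The width becomes $2S$.
2. Adding $\Gamma_\tau^T\lambda+e=0$ and $\xi=\Gamma_a^T\lambda$ gives the whole gradient $\xi=\nabla_a\varphi$. The width becomes $2S+p$.
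3. Let $a=(a',a'')$, and let $\chi$ consist of components of $\tau$ with $\partial\chi/\partial a''$ square and nonsingular. Near a zero of $\chi$, adding the equations $\chi=0$ turns $a''$ into unknowns. The width becomes $S+p$.

We show, for $j=2,\dots,D+1$, that there are a function $\varphi$ of width $O(K)$ and a holomorphic map $\alpha$ such that

$$\varphi(a,z)=F(z)+O(|a-\alpha(z)|^j) \tag{4}$$

for $z$ in a non-empty open set. (Constants in Taylor remainders may depend on the functions.) For $j=2$, take $\varphi=\Theta$, which has width 1.

Assume (4) for $j$. Let $E_z$ be the Taylor term of degree $j$ of $\varphi(\cdot,z)$ at $\alpha(z)$. Choose $z$ and $v$ to maximize the rank of $\nabla^2E_z(v)$. If this rank is zero, then $E_z=0$ for all $z$ and (4) holds for $j+1$. Otherwise choose a nonsingular principal submatrix of that order, indexed by coordinates $a''$, and shrink the open set so that it stays nonsingular.

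Let $W_z=\ker\nabla^2E_z(v)$. By Lemma 1(a), $E_z$ is affine on $v+W_z$. Being a form of degree $j\ge2$, it vanishes on $W_z$. Now put

$$\chi=\nabla_{a''}\partial_v^{\,j-2}\varphi .$$

At $a=\alpha(z)$ we have $\chi=0$, and $\partial\chi/\partial a$ is $(j-2)!$ times the rows of $\nabla^2E_z(v)$ indexed by $a''$. So $\chi=0$ determines $a''$ as a function of $(a',z)$. For fixed $z$, the resulting manifold passes through $\alpha(z)$ with tangent space $W_z$. The restriction of $\varphi$ to it therefore satisfies (4) for $j+1$, with parameters $a'$. By operations 1–3, the width grows from $S$ to at most $2^{j-1}S+2K$. This completes the induction.

Take $j=D+1$ and fix $a=\alpha(z_0)$. We obtain a nonsingular system with $O(K)$ unknowns, one of which equals $F(z)+O(|w|^{D+1})$. Translate $\tau$ so that $\tau(z_0)=0$, and multiply by the inverse of the Jacobian at that point. The system becomes

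$$\tau=\sum_\nu\tau^\nu p_\nu(z),$$

where the entries of $p_\nu$ lie in $\mathcal V$ and $p_\nu(z_0)=0$ for $|\nu|\le1$. Comparing terms of equal degree in $w$ expresses each homogeneous part of $\tau$ through parts of lower degree, as required in (iii). The parts of degree less than $D$, followed by the top part of $F$, form the chain. ∎

**LEMMA 4.** *A chain of length $S$ yields a reduction, valid on all of $\mathbb R^n$, with $O(S^{D-2}+\beta_\pi)$ additional variables. It has one defining equation for each of them and $m+1$ inequalities. It is bilinear, with blocks inducing $\pi$, if $\mathcal Q$ is defined from $\pi$.*

*Proof.* We first obtain the functions $f_k^*=\partial F/\partial u_k$. For each of the at most $D$ members $y_e$ that are parts of $F$, define

$$\lambda_e=1,\qquad\lambda_i=\sum_{i<l\le e}\lambda_l\,\frac{\partial Y_l}{\partial y_i}\quad(i<e).$$

Each $\lambda_i$ is zero or a form of degree $\deg y_e-\deg y_i$. Appending the non-constant ones in decreasing order of $i$ gives a chain of length $O(S)$. By the chain rule, $\partial y_e/\partial u_k=\sum_i\lambda_i\,\partial Y_i/\partial u_k$. So $f_k^*$ is a sum of terms $\mu q$ of degree at most $D-1$ with $\deg q\le1$.

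Write $z_0=(x_0,\bar u)$ and set $u=\bar u$. Introduce a variable for each member of the chain, and for each product of at most $D-2$ members. Each such product is defined by a quadratic equation from a shorter one.

Consider a member $y_i$ of degree $j\ge2$. In each term $\mu q$ of $Y_i$, move up to $2-\deg q$ factors from $\mu$ into $q$. Collecting terms gives

$$y_i=\sum_\mu\mu\,q_{i\mu}(x,y),$$

where each $\mu$ has at most $j-2$ factors and $q_{i\mu}$ is quadratic. Introduce a variable for each $q_{i\mu}$. The member of degree $D$ needs $O(S^{D-2})$ of these, and each other member needs $O(S^{D-3})$. Members of degree 1 are affine in $x$.

All new variables are now determined successively from $x$ by quadratic equations. Each term of $f_k^*$, $k\ge1$, is a product of at most $D-2$ members times a member or an affine function of $x$. So $f_k^*$ is quadratic in the variables already present, whatever the value of $m$. The same then holds for $f_0^*=F(x,\bar u)-\sum_k\bar u_kf_k^*$. No excluded product of original variables has appeared.

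Excluded products may remain in the quadratic terms of the $f_j$. Choose a real $u$ maximizing the rank of the block-diagonal part of $H(0,u)$. By Lemma 1(b), the excluded part of every $f_j$ vanishes on the kernel of this matrix. For $j=0$ we use here the identity

$$H(x,u)+\eta\nabla^2f_0(x)=(1+\eta)H\big(x,u/(1+\eta)\big). \tag{5}$$

The kernel is defined by at most $\beta_\pi$ linear forms $\ell_i(x)$. Each excluded part is a sum of products of the $\ell_i$ with linear forms, so we introduce a variable for each $\ell_i$.

Finally, split the new variables and their equations into real and imaginary parts. In the bilinear case, place a copy of each new variable in each block. Every product involving a new variable can then be written bilinearly. The inequalities $f_j\le b_j$, expressed in these variables, complete the reduction. ∎

The lower bounds start from a local description of an arbitrary reduction.

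**LEMMA 5.** *Given a reduction with $s$ additional variables, there are an open ball $V\subseteq X$, a compact box $B\subseteq\mathbb R^s$, an analytic map $y:V\to\operatorname{int}B$, and linear combinations $G_0,\dots,G_m$, $h_1,\dots,h_{s+1}$ of the components of $g$ such that*

$$G(x,y(x))=f(x),\qquad h(x,y(x))=0,$$

*and $G(x,y)\ge f(x)$ at every point of $V\times B$ where $h(x,y)=0$.*

*Proof.* Choose semialgebraically a solution $y(x)$ of $g(x,y)\le Cf(x)$. On some ball it is analytic and the set $J$ of active rows is constant.

The submatrix $C_J$ has independent columns. Otherwise, for a small $v\ne0$ in its kernel, $y(x)$ would be feasible for both right-hand sides $f(x)\pm v$, contrary to (1). Let $C_J^+$ be a left inverse, and put

$$G=C_J^+g_J,\qquad\tilde h=g_J-C_JG.$$

On the graph of $y(\cdot)$ we have $G=f$ and $\tilde h=0$. Take a small neighbourhood $V\times B$ of a point of this graph. If $\tilde h(x,y)=0$ there, the vector $b=G(x,y)$ satisfies the rows in $J$ with equality, and the others by continuity. So $G(x,y)\ge f(x)$.

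It remains to reduce the number of equations. For fixed $x$, consider the $(s+1)\times|J|$ matrices $A$ such that $A\tilde h(x,y)=0\ne\tilde h(x,y)$ for some $y$. They form a set of dimension at most $s+(s+1)(|J|-1)$, hence of measure zero. By Fubini's theorem, some $A$ avoids this set for almost all $x$, and so, by semialgebraicity, on a smaller ball. Take $h=A\tilde h$. ∎

*Proof of Theorem 1.* We begin with the upper bounds. If $\rho+\beta_\pi=0$, the program already has the required form. Otherwise apply Lemmas 2, 3 and 4 with $K=D^3\rho+2\beta_\pi$.

For the lower bounds, take a reduction with $s$ additional variables and apply Lemma 5. If $s=0$, then $f=G$, so $\rho=\beta_\pi=0$. Let $s\ge1$. For $x\in V$, $u>0$ and $\varepsilon>0$, define

$$\psi(z,\varepsilon)=\min_{y\in B}\Big\{G_0+\sum_{j=1}^mu_jG_j+|h|^2/\varepsilon\Big\}.$$

By Lemma 5 and the compactness of $B$, $\psi(z,\varepsilon)\to L(z)$ as $\varepsilon\to0$.

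*The derivatives also converge on some ball $U$.* The semialgebraic function $\psi$ is a root of a square-free polynomial with coefficients in $\mathbb R[z,\varepsilon]$. Let $\Delta$ be a non-zero polynomial multiple of its leading coefficient and discriminant, such that $\psi$ is continuous where $\Delta\ne0$. Write $\Delta=\varepsilon^p\Delta_1$ with $\Delta_1(\cdot,0)\not\equiv0$, and take a point of the domain where $\Delta_1(\cdot,0)\ne0$.

For complex $z$ near this point and small complex $\varepsilon\ne0$, all roots are simple. After a substitution $\varepsilon=\eta^q$, they are single-valued and holomorphic, with at most a pole at $\eta=0$. By continuity $\psi$ is one of them, so $\psi=\sum_i\psi_i(z)\eta^i$ on a real ball $U$ for small $\eta>0$. Pointwise convergence forces $\psi_i=0$ for $i<0$ and $\psi_0=L$. This proves the claim.

*The derivatives of $\psi$ have small rank.* Fix $\varepsilon$. Near each point $\bar z$ of a dense subset of $U$, a minimizer can be chosen analytically in the relative interior of one face of $B$. Let $t=(y,\lambda)$, with $y$ in this face and $\lambda\in\mathbb R^{s+1}$, and put

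$$\Phi(t;z)=G_0+\sum_ju_jG_j+2\lambda^Th-\varepsilon|\lambda|^2 .$$

The minimizer, together with $\lambda=h/\varepsilon$, is a stationary point $t(z)$ of $\Phi(\cdot;z)$, with value $\psi$. Hence

$$\psi(z,\varepsilon)-\Phi(t(\bar z);z)=O(|t(z)-t(\bar z)|^2). \tag{6}$$

The Jacobian of $t$ at $\bar z$ has rank at most $2s+1$. It follows that the Hessian of the left side of (6) at $\bar z$ has rank at most $2s+1$. Along the kernel of that Jacobian, the left side is $O(|z-\bar z|^4)$, so its cubic Taylor term has slice rank at most $2s+1$.

Let $G_j^{(2)}$ be the part of $G_j$ that is quadratic in $x$, and put $\Lambda=\sum_{j\ge1}u_jG_j^{(2)}(x)$. This cubic form is independent of $\varepsilon$ and $\bar z$, and $\Phi(t(\bar z);\cdot)-\Lambda$ has degree at most 2. So the third derivative of $\psi-\Lambda$ has slice rank at most $2s+1$. In the bilinear case, the $x'x'$ and $x''x''$ blocks of the Hessian of $\Phi(t(\bar z);\cdot)$ vanish, so those of $\psi$ each have rank at most $2s+1$.

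*Passing to the limit.* These rank conditions are algebraic. They therefore hold with $L$ in place of $\psi$, first on $U$ and then on $\mathbb C^N$. In particular, $\beta_\pi\le4s+2$.

Let $f_j^{(i)}$ denote the part of $f_j$ of degree $i$. Up to terms of degree at most 2,

$$F=(L-\Lambda)-\Lambda',\qquad \Lambda'=\sum_{j\ge1}u_j\big(f_j^{(2)}-G_j^{(2)}\big).$$

The cubic term of $L-\Lambda$ at the origin is $\Lambda'+f_0^{(3)}$. Substituting $(\eta x,\eta^{-2}u)$ and letting $\eta\to0$ shows that $\Lambda'$ has slice rank at most $2s+1$. Thus $\rho\le4s+2$. Since $4s+2\le6s$, the lower bounds follow. ∎

The chain of Lemma 3 depends on a solution of a system of polynomial equations. At the cost of a larger exponent, linear algebra suffices.

**THEOREM 2.** *Fix $D$, and let $(P)$ have rational coefficients and $\deg L\le D$. A randomized polynomial-time algorithm returns, with probability at least $1/2$, a quadratic reduction with*

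$$O\big(\rho^{(D-1)(D-2)}\big)\le O\big(s_Q^{(D-1)(D-2)}\big)$$

*additional variables. Given $\pi$, it returns likewise a bilinear reduction with $O(s^{(D-1)(D-2)})$ additional variables, where $s$ is the optimum among bilinear reductions inducing $\pi$. It never returns an incorrect reduction.*

*Proof.* If $F=0$, use the empty chain in Lemma 4. Otherwise do the following for $K=1,2,\dots,(D^3+2)N$.

1. Choose random integer vectors $\zeta_0,\dots,\zeta_K,z_0$, and expand $\Theta(a;z)=\sum_\nu a^\nu p_\nu(z)$.
2. Take as *generators* the linear and quadratic parts of the $p_\nu$ in $w=z-z_0$. These vanish for $|\nu|\ge D$, so there are $O(K^{D-1})$ generators.
3. Test, by solving a linear system, whether $F-F(z_0)$ is a linear combination of products of generators, each product having degree at most $D$. Stop at the first success.

On success, the generators followed by the homogeneous parts of $F$ form a rational chain. Lemma 4 turns it into a reduction with $O(K^{(D-1)(D-2)}+\beta_\pi)$ additional variables. The vector $u$ needed there is drawn at random, and the vanishing on the kernel is checked. All steps take polynomial time for fixed $D$.

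Let $K=D^3\rho+2\beta_\pi$. By Lemmas 2 and 3, and induction along the chain, the system in step 3 is solvable for generic $\zeta_i$ and an open set of $z_0$. This set of choices is Zariski dense, so the coefficient matrix and the augmented matrix have the same generic rank. The system is therefore solvable whenever the coefficient matrix attains its generic rank.

Failure for this $K$ thus requires a fixed non-zero minor to vanish, and so does a bad choice of $u$. These minors have polynomially bounded degree in the random integers. By the Schwartz–Zippel lemma, a range of polynomial size makes the total probability of failure at most $1/2$. The lower bounds of Theorem 1 then give the stated guarantees. ∎

For a quadratic program, $\rho=0$. If its non-zero coefficients are generic, $\beta$ is within a factor 2 of the number of duplications found in [15]. Indeed, the rank of a generic symmetric matrix with a given graph is at most twice the size of a minimum transversal. It is also at least that size, because the vertices of a maximal matching, loops allowed, form a transversal and index a nonsingular submatrix. In higher degree, the pattern of the terms can be very misleading.

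**EXAMPLE 1.** Let $m=0$ and $f_0=(x'^TA_1x'')(x'^TA_2x'')$, given in expanded form, with generic $p\times p$ matrices $A_1,A_2$. Its number of monomials is of order $p^4$. Writing each as a product of two variables requires at least order $p^2$ variables. However, $\rho\le2$ and $\beta\le4$, so the algorithm finds a reduction with a number of additional variables independent of $p$. In fact two suffice, one for each factor.

**EXAMPLE 2.** Both sides of Theorem 1 are attained up to constants, already for $m=0$.

For $f_0=\sum_{i=1}^px_i^D$, successive multiplication gives $s_Q\le s_B\le(D-1)p$. Also $\rho\ge p/2$. Otherwise the forms $\ell_i,q_i$ in a decomposition of $\sum_iw_i^3$ would have a common non-zero root, which would be a singular point of this cubic.

For the upper bound, let $v\in\mathbb R^p$ and $M=\binom{p+D-3}{D-2}$, and consider

$$f_0=\sum_{|\nu|=D-2}v^\nu\,\langle\xi_\nu,\xi'_\nu\rangle,\qquad \xi_\nu,\xi'_\nu\in\mathbb R^{M^2}.$$

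This function is quadratic for fixed $v$, so $\rho\le p$. The partition into $(v,\xi)$ and $\xi'$ gives $\beta\le2p$. We claim that $s_Q\ge M-2$, which is of order $p^{D-2}$.

Suppose a reduction has $s+3\le M$. By (6), at a dense set of points of $U$, the Hessian of $\psi$ differs by a matrix of rank at most $2s+1$ from a member of a fixed space of dimension at most $s+2$. Hence, at any $s+3$ such points, some combination of these Hessians with a unit coefficient vector has rank at most $(s+3)(2s+1)<2M^2$. By compactness, the same holds for $f_0$ at any $s+3$ points of $U$.

Choose points at which the vectors $(v^\nu)_\nu$ are linearly independent. Every non-trivial combination of the Hessians of $f_0$ then has a nonsingular principal block of order $2M^2$, a contradiction.

## 3. Narrow Reductions

Let $k_B$ be the least number of complicating variables in a bilinear reduction of $(P)$, of any size. Let $r$ be the largest rank of $H(x,u)$, and let all the $f_j$ have degree at most $d$, where $d\ge2$.

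**THEOREM 3.** *We have $r/2\le k_B\le(d-1)r$. For fixed $d$ and rational coefficients, a bilinear reduction of polynomial size with at most $2(d-1)k_B$ complicating variables can be found in expected polynomial time.*

*Proof.* We start with the construction. Choose $(x_0,u)$ at which $H$ has rank $r$, translate so that $x_0=0$, and write $H(x)$ for $H(x,u)$.

Let $v$ be near $0$ and $W=\ker H(v)$. By Lemma 1(a), $H$ has kernel $W$ at the points of $v+W$ near $v$. By Lemma 1(b) and (5), the Hessian of every $f_j$ vanishes on $W$ at these points. So every $f_j$ is affine on $v+W$.

Number the variables so that the leading $r\times r$ block of $H(0)$ is nonsingular. For $t\in\mathbb R^r$, put $\bar t=(t,0)\in\mathbb R^n$. The first $r$ equations of

$$H(\bar t)(x-\bar t)=0 \tag{7}$$

have a nonsingular Jacobian in $t$ at the origin. They define an analytic function $t(x)$ with $t(0)=0$. They imply the remaining equations, since the rank is $r$. Consequently, for $t=t(x)$,

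$$f_j(x)=f_j(\bar t)+\nabla f_j(\bar t)^T(x-\bar t),\qquad j=0,\dots,m. \tag{8}$$

Expand $t(x)$ into homogeneous parts $t^{(1)},t^{(2)},\dots$. Comparing degrees in (7) gives each $t^{(i)}$ as a polynomial in the earlier parts, with coefficients affine in $x$. The right side of (8), as a polynomial in $(t,x)$, has no term that is a constant times a coordinate of $t$. Its terms of degree at most $d$ in $x$ therefore involve only $t^{(1)},\dots,t^{(d-1)}$, again with coefficients affine in $x$. The sum of these terms is $f_j$, and this polynomial identity holds on all of $\mathbb R^n$.

Take the $(d-1)r$ coordinates of $t^{(1)},\dots,t^{(d-1)}$ as one block. Compute each term from its affine coefficient, multiplying by one of these coordinates at a time. Put $x$ and all partial products in the other block. This is a bilinear reduction, of polynomial size for fixed $d$.

A random integer point $(x_0,u)$ from a range of polynomial size has maximal rank with probability at least $1/2$. The identities obtained can be checked by expansion, so we repeat until they hold.

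Conversely, take a bilinear reduction with $k$ complicating variables, and apply Lemma 5. Their values at $(x,y(x))$ define an analytic map $V\to\mathbb R^k$. Choose $\bar x\in V$ near which this map has constant rank, and $u>0$, with $\operatorname{rank}H(\bar x,u)=r$. The fibre $\Sigma$ through $\bar x$ is locally a manifold of dimension at least $n-k$.

Fix the complicating variables at their values for $\bar x$. The equations $h=0$ then define an affine space, on which $G_0+\sum_ju_jG_j$ is affine. Near $(\bar x,y(\bar x))$, the function

$$G_0+\sum_ju_jG_j-L$$

is non-negative on this space, and it vanishes on the graph of $y(\cdot)$ over $\Sigma$. Its Hessian on the affine space must vanish on the tangent space of that graph. Hence $w^TH(\bar x,u)w=0$ for all $w$ tangent to $\Sigma$. A quadratic form that vanishes on a subspace of codimension $k$ has rank at most $2k$, so $r\le2k$. ∎

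**EXAMPLE 3.** Let $m=0$ and

$$f_0=\Big(\sum_{1\le i<j\le p}v_iv_j\xi_{ij}\Big)^2,\qquad n=p+\binom p2 .$$

Any two variables occur together in a term. Theorem 3 of [15] therefore calls for at least $n-1$ complicating variables in a reduction by substitution of monomials. But fixing $v$ and the value of the sum leaves a linear program. Hence $k_B\le p+1$, and the algorithm finds a reduction with $O(\sqrt n)$ complicating variables from the expanded polynomial.

## 4. Extensions

### 4.1. INTEGER VARIABLES AND CHANGES OF COORDINATES

**PROPOSITION 1.** *The lower bounds of Theorems 1 and 3 remain valid if the reduction may contain any finite number of further integer variables, which are not counted.*

*Proof.* For each value of the integer variables, consider the set of $x\in X$ for which $g\le Cf(x)$ has a solution. These countably many semialgebraic sets cover $X$, so one contains a ball. Fix the corresponding value. The proof of Lemma 5 uses only solvability for $b=f(x)$ on a ball and the implication from right to left in (1). Both still hold, and both lower bounds rest on that lemma. ∎

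The numbers $\rho$ and $r$ are invariant under invertible linear changes of $x$. So the bounds on $s_Q$ and $k_B$ also cover reductions preceded by such a change. For $s_B$, the same is true once $\beta$ is minimized over all bases.

### 4.2. A POLYNOMIALLY SOLVABLE CLASS

Grigoriev and Pasechnik [14] show that real solvability of a fixed number of rational quadratic equations, in any number of unknowns, can be decided in polynomial time. Theorem 2 extends this to higher degree, without any decomposition being supplied.

**PROPOSITION 2.** *Fix $D$, $m$ and a bound on $\rho$. For rational $f$ and $b$, whether $f(x)\le b$ has a solution in $\mathbb R^n$ can be decided without error in expected polynomial time.*

*Proof.* Repeat the algorithm of Theorem 2 until it returns a quadratic reduction within the guaranteed bound. By Lemma 4, this reduction has a bounded number of constraints. Turn its inequalities into equations with squared slack variables, and apply [14]. ∎

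In fixed degree, then, second and third derivatives determine the number of complicating variables up to a constant factor, and the number of additional variables up to a polynomial. Exact optima are not obtained, and Example 2 shows that a closer estimate for short reductions needs more information than $\rho$ and $\beta$. It remains open whether a nearly optimal partition $\pi$ can be found in polynomial time, and whether a polynomial-time algorithm can reach the exponent $D-2$.
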